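# A SHORT PROOF OF SENNOTT'S APPROXIMATION THEOREM FOR CONSTRAINED STOCHASTIC DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

A stochastic dynamic program on a denumerable state space is to be run at least average cost, with a bound on a second average cost. Sennott (2001) solves finite approximations of this problem by mixing two stationary policies that bracket the bound. She proves that limit points of the mixtures are constrained optimal, under a unichain assumption, a boundedness assumption, and two semicontinuity assumptions. We give a short, self-contained proof under the same assumptions, based on the maximum principle for a stochastic matrix. The published theorem also asserts that the limit policy meets the bound with equality. We prove this when the limiting Lagrange multiplier is positive, and show by example that it can fail when the multiplier is zero.

## 1. INTRODUCTION

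Let $\Delta$ be a stochastic dynamic program with countable state space $S$, finite nonempty action sets $A_i$, transition probabilities $P_{ij}(a)$, and nonnegative costs $C(i,a)$ and $D(i,a)$. General policies may use the history and may randomize. A *stationary* policy assigns one action to each state, and a *randomized stationary* policy assigns a distribution of actions. For a policy $\psi$, put

$$G_\psi(i)=\limsup_{n\to\infty}\frac1n E_\psi\Big[\sum_{t=0}^{n-1}C(X_t,A_t)\,\Big|\,X_0=i\Big], \tag{1.1}$$

and define $K_\psi(i)$ in the same way from $D$.

Given $K>0$, call $\psi$ *feasible* if $K_\psi(i)\le K$ for all $i$. A feasible policy $\theta$ *solves the constrained optimization problem* (COP) if $G_\theta(i)$ is finite and $G_\theta(i)\le G_\psi(i)$, for all $i$ and all feasible $\psi$.

Our subject is Theorem 4.3 of Sennott [10], which gives conditions for solutions of finite approximations to converge to a solution of COP. Section 2 constructs the finite state solutions, and Section 3 passes to the limit. One clause of the published statement, that the limit policy satisfies $K_\theta(i)=K$, is false without a restriction. Theorem 3.2 proves that clause when the limiting multiplier is positive, and proves all the other conclusions as published. Section 4 gives the counterexample.

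For a multiplier $\lambda\ge0$, let $F(i,a,\lambda)=C(i,a)+\lambda D(i,a)$, and let $J_\psi(i,\lambda)$ be the average (1.1) formed from $F$. With the convention $0\cdot\infty=0$, we have

$$J(i,\lambda):=\inf_\varphi J_\varphi(i,\lambda)\le J_\psi(i,\lambda)\le G_\psi(i)+\lambda K_\psi(i). \tag{1.2}$$

DEFINITION 1.1: *A policy $\psi$ is $\lambda$-optimal if both inequalities in (1.2) are equalities for every $i$.*

The method of mixing two policies at a critical multiplier goes back to Beutler and Ross [3], and Sennott [8] carried it to denumerable state spaces. Other finite approximation results, under different hypotheses, appear in Altman [2] and Saldi [6]. Ortner [5] shows that mixtures of optimal policies are optimal in finite models where every stationary policy is irreducible, which is more than is assumed here.

The only earlier proof of the theorem that we know is the one in [10]. Most of its work lies in showing that the mixture is optimal for the critical multiplier (Lemmas 2.3, 3.1, and 3.2 and Proposition 3.3 there). It uses policies that are optimal for discount factors near 1, common recurrent states, steady-state probabilities, and three applications of a first passage representation of relative values from [9]. The proof below needs none of these. It compares two relative value functions at the states where their difference is smallest and largest.

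The tools are classical. The uniqueness of relative values behind Proposition 2.3 is a special case of the theory of Schweitzer and Federgruen [7], which Akian and Gaubert [1] developed through the maximum principle. Lemma 2.1(ii) is Howard's value determination step [4]. Splicing two policies to contradict a unichain assumption is the idea of [10, Lemma 3.1], and the limit argument in Section 3 is Sennott's with a shorter ending. Our contribution is the direct route through these ideas, together with the correction. No result of these papers is used in proving Theorem 3.2.

## 2. MIXTURES FOR FINITE STATE SPACES

Let $S$ be finite, and fix a state $x$. A randomized stationary policy $u$ has a transition matrix $P_u$ and one-step cost vectors $C_u$ and $D_u$. The Cesàro averages of the powers of $P_u$ converge, so $J_u(i,\lambda)=G_u(i)+\lambda K_u(i)$.

A nonempty set is *closed* for a stochastic matrix if the chain cannot leave it. The matrix is *unichain* if it has just one recurrent class or, equivalently, if any two closed sets meet. We apply the same words to policies. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones.

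LEMMA 2.1: *Let $P$ be a stochastic matrix on $S$.*

(i) *If $d\ge Pd$, then the set on which $d$ is minimal is closed, and $d=Pd$ on that set.*

(ii) *If $P$ is unichain, then the linear map $Mv=v-Pv+v(x)\mathbf 1$ is invertible. The average cost for a cost vector $c$ equals $(M^{-1}c)(x)$, from every initial state.*

PROOF: If $i$ minimizes $d$, then $d(i)\ge\sum_jP_{ij}d(j)\ge d(i)$. Equality holds throughout, so every $j$ with $P_{ij}>0$ also minimizes $d$. This gives (i).

For (ii), suppose that $Mv=0$. The constant vector $v-Pv=-v(x)\mathbf 1$ is nonpositive at a minimum of $v$ and nonnegative at a maximum. Hence $v(x)=0$ and $v=Pv$. By (i), applied to $v$ and $-v$, the minimizers and the maximizers of $v$ form closed sets. These sets meet, so $v$ is constant, and thus $v=0$. Finally, if $c=Mv$, then

$$\frac1n\sum_{t=0}^{n-1}P^tc=v(x)\mathbf 1+\frac{v-P^nv}{n}\longrightarrow v(x)\mathbf 1. \qquad ■$$

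We write $M_u$ for the map formed from $P_u$. The optimality equation at $\lambda$, for a number $g$ and a vector $h$, is

$$g+h(i)=\min_a\Big\{F(i,a,\lambda)+\sum_jP_{ij}(a)h(j)\Big\},\qquad i\in S. \tag{2.1}$$

A randomized stationary policy is *$\lambda$-conserving* if, for some solution $(g,h)$, it uses only actions that attain the minimum. Summing (2.1) along the process shows that, under any policy $\psi$ started at $i$,

$$E_\psi\sum_{t=0}^{n-1}F(X_t,A_t,\lambda)\ge ng+h(i)-E_\psi h(X_n),$$

with equality if $\psi$ uses only minimizing actions. Therefore $g=J(i,\lambda)$ for all $i$, and *every $\lambda$-conserving policy is $\lambda$-optimal*. We write $J(\lambda)$ for this constant.

ASSUMPTION (U): *For each $\lambda>0$, all $\lambda$-optimal stationary policies are unichain.*

This is Assumption (F\*) of [10] without its aperiodicity requirement. Under (U), a stationary policy that is $\lambda$-conserving for some $\lambda>0$ is unichain, so its average costs do not depend on the initial state.

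DEFINITION 2.2: *Assume (U). Stationary policies $e,f$ form a* bracketing pair *at $\gamma>0$ if each is $\lambda$-conserving along some sequence of positive multipliers converging to $\gamma$, and $K_e>K>K_f$.*

The theorem in [10] is stated for a *VI essential pair* in its *Case 4*. There $\gamma$ is a positive break point of $J(\lambda)$, and $K$ lies strictly between the left slope $K_e$ and the right slope $K_f$. The policies $e$ and $f$ attain the minimum in (2.1), for the solutions produced by value iteration, along sequences approaching $\gamma$ from the left and right. Every such pair is thus a bracketing pair by definition.

Let $\theta(p)$ be the policy that, at each step, follows $e$ with probability $1-p$ and $f$ with probability $p$.

PROPOSITION 2.3: *Assume (U), and let $(e,f)$ be a bracketing pair at $\gamma$. Then $\theta(p)$ is unichain and $\gamma$-optimal for all $p\in[0,1]$, and $K_{\theta(p)}=K$ for some $p\in(0,1)$.*

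PROOF: We first show that $e$ and $f$ are $\gamma$-conserving. Let $e$ attain the minimum for solutions $(g_n,h_n)$ at $\lambda_n\to\gamma$. Adding a constant to $h_n$, arrange that $h_n(x)=g_n$. Then $M_eh_n=C_e+\lambda_nD_e$, so $h_n$ and $g_n$ converge by Lemma 2.1(ii). Their limit $(g,h)$ solves (2.1) at $\gamma$, with $e$ attaining the minimum. In the same way, $f$ attains the minimum for a solution $(g,h')$ at $\gamma$. The constant is $g=J(\gamma)$ in both solutions.

Next we show that $e$ also attains the minimum for $(g,h')$. Put $d=h-h'$. Since $h-P_eh=C_e+\gamma D_e-g\mathbf 1$, we have

$$d-P_ed=(C_e+\gamma D_e+P_eh')-(g\mathbf 1+h')\ge0. \tag{2.2}$$

Symmetrically, $-d\ge P_f(-d)$. Let $A$ and $B$ be the sets on which $d$ is minimal and maximal, respectively. By Lemma 2.1(i), $A$ is closed for $e$, $B$ is closed for $f$, and (2.2) is an equality on $A$.

Let $u$ follow $e$ on $A$ and $f$ elsewhere. Then $u$ attains the minimum for $(g,h')$ in every state, so it is $\gamma$-optimal and hence unichain. If $d$ were not constant, $A$ and $B$ would be disjoint closed sets for $u$. Thus $A=S$ and $u=e$, as claimed.

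It follows that $\theta(p)$ uses only minimizing actions for $(g,h')$, and so it is $\gamma$-optimal. It is also unichain, since $\theta(1)=f$ and, for $p<1$, a set closed for $\theta(p)$ is closed for $e$. By Lemma 2.1(ii),

$$K_{\theta(p)}=\big(M_{\theta(p)}^{-1}D_{\theta(p)}\big)(x).$$

This is continuous on $[0,1]$, because $M_{\theta(p)}$ and $D_{\theta(p)}$ are affine in $p$. Its values at the endpoints are $K_e>K$ and $K_f<K$, so it equals $K$ at some interior point. ■

*Remark 2.4:* The pair is part of the hypotheses, both here and in [10], but it is easy to see why one exists in Case 4. In a finite model there is a $\lambda$-optimal stationary policy, and (2.1) is solvable whenever $J(i,\lambda)$ is independent of $i$ [9, Prop. 6.2.3 and Thm. 6.4.2]. Under (U), therefore, each $\lambda>0$ has a conserving stationary policy, and $J(\lambda)$ is the minimum of finitely many affine functions. Some single policy $e$ is conserving along a sequence strictly increasing to $\gamma$. The line $G_e+\lambda K_e$ then meets the linear piece of $J$ to the left of $\gamma$ more than once, so $K_e$ is the left slope. The policy $f$ is found in the same way from the right.

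## 3. LIMITS FOR DENUMERABLE STATE SPACES

Now let $S$ be denumerable. An *approximating sequence* $(\Delta_N)$ consists of programs on finite sets $S_N$ increasing to $S$. They have the actions and costs of $\Delta$, and transition probabilities $P_{ij}(a;N)\to P_{ij}(a)$. We keep the numbering of the assumptions in [10].

ASSUMPTION (C1): *Each $\Delta_N$ satisfies (U).*

ASSUMPTION (C2): *For all large $N$, a bracketing pair $(e(N),f(N))$ at $\gamma(N)$ is given in $\Delta_N$.*

Here (C2) combines the feasibility assumption of [10] with its standing choice of a VI essential pair. Using Proposition 2.3, choose any $p(N)$ for which the mixture $\theta(N)$ has average $D$ cost $K$ in $\Delta_N$. Let $G_N$ be its average $C$ cost, and let $J_N(\lambda)$ be the minimum average $F$ cost in $\Delta_N$. The proposition gives

$$J_N(\gamma(N))=G_N+\gamma(N)K. \tag{3.1}$$

DEFINITION 3.1: *Suppose that, along a subsequence $N_k$, we have $p(N_k)\to p$, and that $e(N_k)(i)$ and $f(N_k)(i)$ are eventually equal to $e(i)$ and $f(i)$, for each $i$. The mixture $\theta(p)$ of $e$ and $f$ is then called a* limit point *of $\theta(N)$ along $N_k$.*

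Limit points exist by a diagonal argument, since $[0,1]$ is compact, $S$ is countable, and the action sets are finite.

ASSUMPTION (C3): *For some finite $\delta$, we have $\gamma(N)\le\delta$ for all $N$ and $J(i,\delta)<\infty$ for all $i$.*

ASSUMPTION (C4): *Whenever $\gamma(N_k)\to\gamma$, we have $\liminf_kJ_{N_k}(\gamma(N_k))\le J(i,\gamma)$ for all $i$.*

ASSUMPTION (C5): *Every limit point $\theta$ along $N_k$ satisfies $G_\theta(i)\le\liminf_kG_{N_k}$ and $K_\theta(i)\le K$ for all $i$.*

In [10], the last inequality is written with the limit infimum of the average $D$ costs of $\theta(N_k)$ on the right. Each of those costs equals $K$. Thus the hypotheses of [10, Thm. 4.3] imply ours.

THEOREM 3.2: *Assume (C1)–(C5). Let $\theta$ be a limit point along $N_k$, and let $\gamma\in[0,\delta]$ be any cluster point of $\gamma(N_k)$. Then the following hold:*

(i) *The policy $\theta$ is $\gamma$-optimal and solves COP. In particular, $G_\theta(i)<\infty$ for all $i$.*

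(ii) *If $\gamma>0$, then $K_\theta(i)=K$ for all $i$.*

(iii) *If $\gamma=0$, then $\theta$ minimizes the average $C$ cost over all policies, feasible or not.*

PROOF: Thin the subsequence so that $\gamma(N_k)\to\gamma$. This preserves the inequalities in (C5). For any state $i$ and any feasible $\psi$, we apply (C5) with (3.1), then (C4), and then (1.2), to obtain

$$\begin{aligned}
G_\theta(i)+\gamma K&\le\liminf_{k\to\infty}J_{N_k}(\gamma(N_k))\le J(i,\gamma)\\
&\le J_\psi(i,\gamma)\le G_\psi(i)+\gamma K_\psi(i)\le G_\psi(i)+\gamma K.
\end{aligned}\tag{3.2}$$

Since $J(i,\gamma)\le J(i,\delta)<\infty$, the cost $G_\theta(i)$ is finite, and (3.2) gives $G_\theta(i)\le G_\psi(i)$. By (C5), $\theta$ is feasible, so it solves COP.

Now take $\psi=\theta$. The two ends of (3.2) agree and are finite, so equality holds throughout. This says that $\theta$ is $\gamma$-optimal and that $\gamma K_\theta(i)=\gamma K$, which proves (i) and (ii). Part (iii) is the meaning of $0$-optimality. ■

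## 4. EXAMPLE WITH A SLACK CONSTRAINT

Theorem 4.3 of [10] asserts $K_\theta(i)=K$ without requiring $\gamma>0$, although its proof derives the equality only in that case. The restriction cannot be removed.

*Example 4.1:* Let $S=\{0,1,2,\dots\}$ and $K=1/2$. State $0$ has two actions, $a$ and $b$, and every other state has one. The costs depend only on the state: $D(i)=i$, $C(1)=1$, and $C(i)=0$ for $i\ne1$. In $\Delta$, every transition leads to $0$. Hence all average costs in $\Delta$ are zero, and *no policy satisfies $K_\theta(i)=K$*.

For $N\ge2$, let $S_N=\{0,\dots,N\}$, and change only the transitions from $0$. With probability $1/N$, action $a$ leads to $N$ and action $b$ leads to $1$. Otherwise the process stays at $0$. This defines an approximating sequence.

There are two stationary policies: $e$, which uses $a$, and $f$, which uses $b$. Both are unichain and aperiodic in $\Delta_N$, so (F\*) of [10] holds, and with it (C1). Their costs in $\Delta_N$ are

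$$G_e=0,\qquad K_e=\frac N{N+1},\qquad G_f=K_f=\frac1{N+1}.$$

Equation (2.1) is solved by

$$g=J_N(\lambda)=\frac{\min\{\lambda N,\,1+\lambda\}}{N+1},\qquad h(0)=0,\qquad h(j)=C(j)+\lambda j-g\quad(j\ge1).$$

The break point is $\gamma(N)=1/(N-1)$, and $K_e>1/2>K_f$. For $0<\lambda<\gamma(N)$ the only optimal stationary policy is $e$, and for $\lambda>\gamma(N)$ it is $f$. Each must therefore attain the minimum on its side, for every solution of (2.1). Thus $(e,f)$ is a VI essential pair in Case 4, and (C2) holds. The mixture has average $D$ cost $((1-p)N+p)/(N+1)$, so $p(N)=1/2$.

Assumption (C3) holds with $\delta=1$. Assumption (C4) holds because $\gamma(N)\to0$ and

$$J_N(\gamma(N))=\frac N{N^2-1}\longrightarrow0=J(i,0).$$

Assumption (C5) holds because all average costs in $\Delta$ vanish. Every hypothesis of [10, Thm. 4.3] is therefore satisfied, yet the limit point has $K_\theta(i)=0<K$. It still solves COP, in agreement with Theorem 3.2.
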